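# Sharp conditions for the almost everywhere convergence of radial kernel density estimates

Claude

*Autonomous unpublished manuscript*

> Consider the estimate of a density $f$ on $\mathbb R^d$, $d\ge2$, with a bounded radial kernel $K$ satisfying $\|x\|^dK(x)\to0$, and with $h_n\to0$, $nh_n^d\to\infty$. It is consistent almost everywhere if $\int f\log^+f<\infty$. If $h_{n+1}/h_n\to1$ and the logarithm is replaced by any nondecreasing function of smaller order, there are $K$ and $f$ for which it diverges almost everywhere on the support of $f$. We find the corresponding sharp condition on $f$ for every nonincreasing bound on $\|x\|^dK(x)$. If the $h_n$ are powers of two, no condition on $f$ is needed.

*Key words and phrases.* Density estimation, almost everywhere convergence, radial kernels, maximal functions.

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f$ on $\mathbb R^d$, and put
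$$f_n(x)=\frac1n\sum_{i=1}^nK_{h_n}(x-X_i),\qquad K_h(x)=h^{-d}K(x/h).$$
A kernel $K$ will always be a bounded probability density. It is radial if it depends only on $\|x\|$; it need not be monotone. We assume throughout that
$$h_n\to0,\qquad nh_n^d\to\infty,\tag{1}$$
and ask when
$$f_n(x)\to f(x)\quad\text{in probability, for almost every }x.\tag{2}$$

Devroye and Wagner (1979) obtained the $L_1$ convergence of $f_n$ by proving (2) under any one of the following conditions:
$$\|x\|^dK(x)\to0\text{ as }\|x\|\to\infty,\text{ and $f$ is almost everywhere continuous;}\tag{3}$$
$$f\text{ is bounded;}\tag{4}$$
$$\int_0^\infty u^{d-1}\sup_{\|x\|\ge u}K(x)\,du<\infty.\tag{5}$$
Devroye (1983) then showed that (1) alone gives $\int|f_n-f|\to0$ w.p. 1. This leaves the question of how far the three conditions can be relaxed for (2). Devroye and Wagner noted how close the requirement on $K$ in (3) is to (5). One might therefore hope to drop continuity from (3), or at least to trade the tail of $K$ against the size of $f$.

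Smoothness of $K$ can take the place of (5) (Zó (1976); see also Shapiro (1977)). For arbitrary radial kernels and $d\ge2$, the spherical maximal theorem (Stein (1976), Bourgain (1986)) gives (2) when $f\in L_p$ for some $p>d/(d-1)$. In the other direction, integrable functions with almost everywhere divergent averages have recently been constructed for unbounded angular weights (Chen, Ji and Wang (2026)) and for spheres of dyadic radii (Lai and Liu (2026)). Neither example has a kernel with $\|x\|^dK(x)$ bounded.

Our main result is an example showing that continuity cannot be dropped from (3), even for radial kernels. Together with a matching upper bound, it determines the trade between $K$ and $f$ for these kernels. The final remark shows that without radial symmetry there is no such trade.

Logarithms are to base 2. Fix a nonincreasing function $\ell:[0,\infty)\to(0,1]$ and set
$$\Lambda(s)=\int_0^s\ell(v)\,dv,\qquad \nu(s)=\log\log(4+\Lambda(s)),\qquad \Psi(s)=\nu(s)\,\Lambda\big(s/\nu(s)\big).$$
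We consider kernels with
$$\|x\|^dK(x)=O\big(\ell(\log\|x\|)\big)\quad\text{as }\|x\|\to\infty.\tag{6}$$
This implies (5) when $\Lambda$ is bounded.

**THEOREM.** *Let $d\ge2$ and assume (1).*

*(i) Suppose that $\Lambda$ is unbounded and $h_{n+1}/h_n\to1$. Let $\varphi\ge0$ be nondecreasing, with $\varphi(t)=o(\Psi(\log t))$ as $t\to\infty$. Then there are a radial kernel $K$, satisfying (6) with $o$ in place of $O$, and a density $f$ on $[0,1]^d$ with $\int f\varphi(f)<\infty$, such that for almost every $x\in[0,1]^d$*
$$f_n(x)\to\infty\quad\text{in probability along a subsequence depending on }x.\tag{7}$$

*(ii) If $K$ is a radial kernel satisfying (6), and $\int f\,\Psi(\log^+f)<\infty$, then (2) holds.*

*(iii) If $K$ is a radial kernel, $\|x\|^dK(x)$ is bounded, and each $h_n$ is an integer power of 2, then (2) holds for every density $f$.*

*In (ii) and (iii) the convergence is w.p. 1 if $\sum_n e^{-\alpha nh_n^d}<\infty$ for all $\alpha>0$.*

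**REMARK.** For radial kernels with $K(x)=O(\|x\|^{-d}(\log\|x\|)^{-\gamma})$, the critical weight is as follows.

| $\gamma$ | order of $\Psi(\log t)$ |
|---|---|
| $\gamma=0$ | $\log t$ |
| $0<\gamma<1$ | $(\log t)^{1-\gamma}(\log\log\log t)^{\gamma}$ |
| $\gamma=1$ | $\log\log t\cdot\log\log\log\log t$ |
| $\gamma>1$ | $1$, by (5) |

Sharpness refers to the class of kernels, since the kernel in (i) is constructed from $\ell$ and $\varphi$. Part (i) applies to $h_n=n^{-1/(d+4)}$. For the resulting $K$ and $f$, with probability one, the $L_1$ error tends to 0 while $\limsup f_n=\infty$ almost everywhere on the cube. By (iii), rounding $h_n$ to a power of two restores (2).

**PROOF.** Write $\lambda$ for Lebesgue measure, $U=[0,1)^d$, and $\langle t\rangle$ for the distance from $t$ to the nearest integer. The positive constants $C,c$ may change from line to line. Put
$$W(z)=1\quad(\|z\|<1),\qquad W(z)=\|z\|^{-d}\ell(\log\|z\|)\quad(\|z\|\ge1).$$
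For a kernel, (6) means $K\le CW$. By concavity, $\Lambda(vs)\le v\Lambda(s)$ for $v\ge1$, and $v\Lambda(s/v)$ is nondecreasing in $v$. Since $1\le\nu(s)\le\nu(2s)\le2\nu(s)$, it follows that
$$\Psi\text{ is nondecreasing},\qquad\Psi\ge\Lambda,\qquad\Psi(2s)\le2\Psi(s).\tag{8}$$

**Part (i).** We first reduce the problem to a finite one. It suffices to find, for each $\varepsilon\in(0,1)$, a radial $G\ge0$ of compact support and a bounded $\mathbb Z^d$-periodic $F\ge0$ such that
$$\begin{gathered}G\le\varepsilon W,\qquad\int G\le\varepsilon,\qquad\int_UF\,(1+\varphi(F))\le\varepsilon,\\ \lambda\{x\in U:\sup_hG_h*F(x)>1/\varepsilon\}>1-\varepsilon.\end{gathered}\tag{9}$$

Indeed, let $G^i,F^i$ correspond to $\varepsilon=2^{-i}$, $i\ge1$. Let $K$ be $\sum G^i$ plus the multiple of the indicator of the unit ball that makes $\int K=1$. Then $K$ is a radial kernel and $K=o(W)$.

The function $G^i_h*F^i(x)$ is continuous in $(x,h)$. Hence there are a compact $E_i\subset U$ with $\lambda(E_i)>1-2^{-i}$ and finitely many bounded open intervals such that, for each $x\in E_i$, this function exceeds $2^i$ for all $h$ in one of the intervals. Because $h_n\to0$ and $h_{n+1}/h_n\to1$, we can choose an integer $M_i$ so large that each interval contains some $M_ih_n$, with $n\ge i$ and with $G^i_{h_n}$ supported in $\|z\|\le1/i$.

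Define $f=0$ outside $U$ and
$$f(x)=c_1\max\{1,\ \sup_iF^i(M_ix)\},\qquad x\in U,$$
where $c_1\in(0,1]$ makes $f$ a density. Since $\sum\int_UF^i<\infty$, the maximum is attained almost everywhere. Thus $\int f\varphi(f)\le\varphi(1)+1$.

By the Borel–Cantelli lemma, almost every $x\in U$ has $M_ix\in E_i+\mathbb Z^d$ for all large $i$. If such an $x$ is interior to $U$, then for every large $i$ there is an $n\ge i$ with
$$Ef_n(x)=K_{h_n}*f(x)\ge c_1\,G^i_{M_ih_n}*F^i(M_ix)>c_12^i.$$
As $\operatorname{Var}f_n(x)\le(\sup K)Ef_n(x)/(nh_n^d)$, Chebyshev's inequality gives (7).

Two ideas enter the construction for (9). The first is to line up the distances from $x$ to many lattice points by one dilation, as in Bochner (1936). We use squared distances, so that only $d+1$ Diophantine conditions arise. The second is to narrow a range of scales step by step, so that many St. Petersburg variables add up at one scale. Chen, Ji and Wang (2026) use this device for angular kernels.

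The Diophantine fact we need is the following. *For each integer $H\ge2$, there is a set of measure at most $C/H$ such that, for $\xi\in U$ outside this set, every block of $P=H^{4d+8}$ consecutive integers contains a $q$ with*
$$\langle q\xi_1\rangle,\ \dots,\ \langle q\xi_d\rangle,\ \langle q\|\xi\|^2\rangle<1/H.\tag{10}$$

To prove it, put $\xi^*=(\xi,\|\xi\|^2)$ and $\chi(y)=\prod_{i=1}^{d+1}H(1-H\langle y_i\rangle)_+$. The Fourier coefficients of $\chi$ are nonnegative, their sum is $H^{d+1}$, and $\hat\chi(0)=1$. The average of $\chi(q\xi^*)$ over any block is therefore at least
$$1-\sum_{k\ne0}\hat\chi(k)D_k(\xi),\qquad D_k(\xi)=\Big|\frac1P\sum_{q=1}^Pe^{2\pi iqk\cdot\xi^*}\Big|.$$
For $q\ne0$ and $k\ne0$, the integral $\int_Ue^{2\pi iqk\cdot\xi^*}d\xi$ vanishes if $k_{d+1}=0$. Otherwise its modulus is at most $C|q|^{-1/2}$, by van der Corput's lemma. Thus $\int_UD_k^2\le CP^{-1/2}$, and
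$$\int_U\sum_{k\ne0}\hat\chi(k)D_k\le CH^{d+1}P^{-1/4}=C/H.$$
Outside a set of measure $C/H$, every block average is positive. This gives (10).

We now choose parameters. Let $D=12d+28$ and $B=2d(D+6)$. Let $m$ be a large integer, $N=4^m$ and $u_1=N$. For $a=1,\dots,N$, let $t_a$ be the least integer with $\Lambda(t_a)\ge4\Lambda(u_a)$, and put
$$u_{a+1}=Bmt_a,\qquad R_a=2^{2mt_a},\qquad\delta_a=R_a^{-D-5},\qquad w_a=\frac1{Nm\Lambda(u_a)}.$$
For large $m$ we have $\Lambda(u_1)\ge1$, $t_a\ge4u_a$ and $\Lambda(t_a)\le5\Lambda(u_a)$. Hence $\Lambda(u_{N+1})\le N(5Bm)^N$, and so $\nu(u_{N+1})\le3m$. Consequently
$$\Psi(u_{a+1})\le3m\Lambda(Bt_a/3)\le5Bm\Lambda(u_a),\qquad\sum_aw_a\Psi(u_{a+1})\le5B.\tag{11}$$

Let $G=W$ on the union over $a$ of the sets
$$\{z:\ 2^{u_a}\le\|z\|<2^{u_{a+1}},\ \langle R_a^D\|z\|^2\rangle\le1/R_a\},$$
and let $G=0$ elsewhere. In the variable $\|z\|^2$, the last condition keeps a fraction $2/R_a$ of every interval between consecutive integers. Therefore
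$$\int G\le C\sum_au_{a+1}/R_a\to0\quad\text{as }m\to\infty.\tag{12}$$

Next we define partitions $\mathcal P_N,\dots,\mathcal P_0$ of $U$ into dyadic cubes, starting from $\mathcal P_N=\{U\}$. For $Q\in\mathcal P_a$ of side $\rho_0$, put $S_0=Q$ and, for $1\le j\le m$,
$$\rho_j=2^{-2jt_a}\rho_0,\qquad S_j=\{x\in S_{j-1}:\lfloor x_1/\rho_j\rfloor\text{ is even}\}.$$
Cut $S_{j-1}\setminus S_j$ into dyadic cubes of side $\rho_j$, and $S_m$ into dyadic cubes of side $\rho_m$. Doing this for every $Q\in\mathcal P_a$ gives $\mathcal P_{a-1}$.

Let $Z_a=2^j$ on $S_{j-1}\setminus S_j$ and $Z_a=0$ on $S_m$. The variable $Z_a$ is constant on the cubes of $\mathcal P_{a-1}$ and has the same law on every cube of $\mathcal P_a$. Thus $Z_1,\dots,Z_N$ are independent on $(U,\lambda)$, with mean $m$ and second moment less than $2^{m+1}$.

In each $Q\in\mathcal P_a$, let
$$F_a=w_a2^m\delta_a^{-d}\quad\text{on }S_m\cap\rho_m\big(\mathbb Z^d+[0,\delta_a)^d\big),$$
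and let $F_a=0$ elsewhere. Then $\int_UF_a=w_a$ and $F_a\le2^{u_{a+1}}$. Moreover,
$$F_a\text{ has average }2^{j-1}w_a\text{ on each dyadic cube of side }2\rho_j\text{ in }S_{j-1}.\tag{13}$$
Let $F=\max_aF_a$, extended periodically. For fixed $A\ge1$ and $m\to\infty$, (8), (11) and the hypothesis on $\varphi$ give
$$\int_UAF\,(1+\varphi(AF))\le A\sum_aw_a\big(1+\varphi(2^{2u_{a+1}})\big)\to0.\tag{14}$$

From now on $\rho_j$ and $S_j$ refer to the cube $Q\in\mathcal P_a$ containing $x$. Call $x\in U$ *good* if

- (a) $\sum_aZ_a(x)\ge Nm/2$;
- (b) for all $a$ and $1\le j\le m$, the ball of radius $2^{t_a}\rho_j$ about $x$ lies in a single dyadic cube of side $\rho_{j-1}$;
- (c) for all $a$, the fractional part $\xi$ of $x/\rho_m$ lies outside the exceptional set for (10), with $H=R_a^3$.

Using Chebyshev's inequality for (a), we see that the remaining points have measure at most
$$\frac{2^{m+3}}{Nm^2}+C\sum_a\big(m2^{-t_a}+R_a^{-3}\big)\to0.$$
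We shall show that $\sup_hG_h*F(x)\ge c_0$ at every good $x$, where $c_0>0$ depends only on $d$. In view of (12) and (14), the pair $\varepsilon G$, $AF$, with a fixed $A>\max(1,1/(c_0\varepsilon^2))$, then satisfies (9) for large $m$.

Fix a good $x$, and let $r$ be the side of its cube in $\mathcal P_0$. If $Z_a(x)=2^j$, its cube in $\mathcal P_{a-1}$ has side $\rho_j$, so
$$1\le\rho_j/r\le R_1\cdots R_{a-1}\le2^{u_a},\qquad R_a^{-1}\le\rho_m/r\le R_a.\tag{15}$$
We construct intervals $[1,2]=I_0\supset I_1\supset\dots\supset I_N$, with $I_{a-1}$ of length at least $1/R_a$ for $1\le a\le N$. If $Z_a(x)=0$, take $I_a=I_{a-1}$. Otherwise write $R=R_a$ and
$$\beta=R^D(\rho_m/r)^2\in[R^{D-2},R^{D+2}].$$
The interval $\beta I_{a-1}$ has length at least $R^{D-3}\ge(R^3)^{4d+8}+2$. By (c), it contains $[q,q+1]$ for an integer $q$ satisfying (10) with $H=R^3$. Take $I_a=\beta^{-1}[q,q+R^{-4}]$. Its length is at least $R^{-D-6}$, which exceeds $1/R_{a+1}$ when $a<N$. Finally, choose $\theta\in I_N$ and put $h=r/\sqrt\theta$.

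Suppose that $Z_a(x)=2^j$, $y\in Q$ and $F_a(y)>0$. Then
$$x-y=\rho_m(\xi+k-\zeta),\qquad k\in\mathbb Z^d,\quad\zeta\in[0,\delta_a)^d,$$
and all coordinates of $k$, $\xi+k$ and $\xi+k-\zeta$ are at most $R$ in absolute value. Expanding the square and using (10) gives
$$\langle q\|\xi+k\|^2\rangle\le(1+2dR)R^{-3}\le3dR^{-2}.$$
Since $q\le2R^{D+2}$, we also have
$$\big|\beta\theta\|\xi+k-\zeta\|^2-q\|\xi+k\|^2\big|\le dR^{-2}+2dR\delta_aq\le5dR^{-2}.$$
For $z=(x-y)/h$ we have $R^D\|z\|^2=\beta\theta\|\xi+k-\zeta\|^2$. Therefore
$$\langle R^D\|z\|^2\rangle\le8dR^{-2}\le1/R.\tag{16}$$

Now consider the annulus $2^i\rho_j\le\|x-y\|<2^{i+1}\rho_j$, where $u_a\le i<t_a$. By (b) it lies in $S_{j-1}$. By (15), its points satisfy $u_a\le\log\|z\|\le3i<u_{a+1}$, so annuli belonging to different $a$ are disjoint. By (16),
$$G_h(x-y)\ge\|x-y\|^{-d}\ell(3i)$$
wherever $F_a(y)>0$ in the annulus. As $i$ is large, dyadic cubes of side $2\rho_j$ inside the annulus fill at least half of it. By (13), the annulus thus contributes at least $cZ_a(x)w_a\ell(3i)$ to $G_h*F(x)$. Also
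$$\sum_{i=u_a}^{t_a-1}\ell(3i)\ge\frac{\Lambda(3t_a)-\Lambda(3u_a)}3\ge\frac{\Lambda(u_a)}3.$$
Summing over $i$ and $a$, and using (a), we obtain
$$G_h*F(x)\ge\frac c{3Nm}\sum_aZ_a(x)\ge\frac c6.$$
This proves (i).

**Part (ii).** We show that, for integrable $g\ge0$,
$$\lambda\{\sup_hK_h*g>C\}\le CJ(g),\qquad J(g)=\int g\,\big(1+\Psi(\log^+g)\big).\tag{17}$$
To see that this suffices, apply it to $g=Af1_{\{f>M\}}$. By (8), $J(g)\to0$ as $M\to\infty$ for each fixed $A$. The averages of the bounded function $f1_{\{f\le M\}}$ converge to it almost everywhere (Devroye and Wagner (1979)). Letting first $M$ and then $A$ tend to infinity gives $Ef_n(x)\to f(x)$ almost everywhere. As in their paper, both modes of convergence then follow from an exponential bound, here Bernstein's:
$$P\{|f_n(x)-Ef_n(x)|\ge\epsilon\}\le2\exp\Big(-\frac{nh_n^d\epsilon^2}{2(\sup K)(Ef_n(x)+\epsilon)}\Big).$$

Let $\sigma_t$ be the uniform law on the sphere of radius $t$. Let $b=\sum_{k\ge0}\Delta_kb$ be a smooth Littlewood–Paley decomposition, with $\Delta_k$ at frequencies of order $2^k$ and $\Delta_0$ containing the low frequencies. We use the known estimate, valid for $d\ge2$ and some $\eta\in(0,1)$,
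$$\Big\|\sup_{1\le t\le2}|\sigma_t*\Delta_kb|\Big\|_4\le C2^{-\eta k}\|\Delta_kb\|_4$$
(Stein (1976), Bourgain (1986); see also Mockenhaupt, Seeger and Sogge (1992)). Suprema in $t$ may be read as essential suprema, since $K_h$ is an absolutely continuous mixture of the $\sigma_t$.

If $b$ has mean zero on every dyadic cube of side $2^{-s}$, $s\ge0$, the mean value theorem applied to the kernel of $\Delta_k$ gives $\|\Delta_kb\|_4\le C\min(1,2^{k-s})\|b\|_4$. Summing in $k$ and rescaling yields
$$\Big\|\sup_{2^{l+s}\le t\le2^{l+s+1}}|\sigma_t*b|\Big\|_4\le C2^{-\eta s}\|b\|_4\tag{18}$$
whenever $b$ has mean zero on every dyadic cube of side $2^l$.

Let $Q$ now run over the maximal dyadic cubes on which $g$ has average greater than 1, and write $\rho(Q)$ for the side. These averages are at most $2^d$, $\sum\lambda(Q)\le\int g$, and $g\le1$ almost everywhere off the cubes. The union $\Omega$ of the concentric cubes $3Q$ has measure at most $3^d\int g$. We therefore consider only $x\notin\Omega$, so that $\|x-y\|\ge\rho(Q)$ for $y\in Q$.

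For $a\ge1$ put
$$g_a=g1_{\{2^{a-1}<\log g\le2^a\}},\qquad s_a=\lceil2/\eta\rceil2^a,\qquad\tau_a=2^a/\nu(2^a)\ge1.$$
Then $g\le2+\sum g_a$ and $\sum\Psi(2^a)\int g_a\le2J(g)$. We cover the integrals in $\sum_{a,Q}\int_QK_h(x-y)g_a(y)\,dy$ by three ranges.

*First range: $\|x-y\|\ge2^{s_a}\rho(Q)$.* On each $Q$, write $g_a$ as its average plus a remainder. Let $b_{a,l}$ be the sum of the remainders over the cubes of side $2^l$. The averages together contribute at most $2^d$. As $K_h$ is a mixture of the $\sigma_t$, the remainders contribute at most
$$\sum_a\sum_{s\ge s_a}\sup_l\ \sup_{2^{l+s}\le t\le2^{l+s+1}}|\sigma_t*b_{a,l}(x)|.$$
Bound the supremum in $l$ by the $\ell^4$ norm, and note that $\sum_l\|b_{a,l}\|_4^4\le2^{4\cdot2^a}\int g$. By (18), the displayed function has $L_4$ norm at most
$$C\sum_a2^{2^a-\eta s_a}\Big(\int g\Big)^{1/4}\le C\Big(\int g\Big)^{1/4}.$$
It thus exceeds 1 on a set of measure at most $C\int g$.

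*Second range: $2^{\tau_a}h<\|x-y\|<2^{s_a}\rho(Q)$.* Here
$$K_h(x-y)\le C\ell(\tau_a)\|x-y\|^{-d}1_{\{\rho(Q)\le\|x-y\|<2^{s_a}\rho(Q)\}}.$$
This bound does not involve $h$. Its integral in $x$ is at most
$$Cs_a\ell(\tau_a)\le C\nu(2^a)\Lambda(\tau_a)=C\Psi(2^a).$$
So the supremum over $h$ of this contribution has integral at most $CJ(g)$.

*Third range: $\|x-y\|\le2^{\tau_a}h$.* For $p\ge0$, let $A_p$ be the set of $a$ with $2^p\le1+\Lambda(\tau_a)<2^{p+1}$. Let $V_p$ be the supremum over $h$ of their joint contribution. The restriction of $W$ to $\bigcup_{a\in A_p}\{\|z\|\le2^{\tau_a}\}$ is radially nonincreasing and has integral at most $C2^p$. The Hardy–Littlewood maximal theorem (Stein (1970), pages 5 and 62–63) gives, for $v>0$,
$$\lambda\{V_p>v\}\le c_p/v,\qquad c_p=C2^p\sum_{a\in A_p}\int g_a.$$

We add these bounds as in Stein and Weiss (1969). Discard the sets $\{V_p>1\}$, of total measure at most $\sum c_p$. The values $V_p\le(p+2)^{-2}$ add up to less than 1. What remains of $V_p$ has integral at most $Cc_p\log(p+2)$. Hence
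$$\lambda\Big\{\sum_pV_p>2\Big\}\le C\sum_pc_p\log(p+2).$$
For $a\in A_p$ we have $\log(p+2)\le2\nu(2^a)$ and $2^p\le C\Lambda(\tau_a)$. The last sum is therefore at most $C\sum_a\Psi(2^a)\int g_a\le CJ(g)$. The three ranges together give (17).

**Part (iii).** By the argument following (17), it is enough to prove
$$\lambda\Big\{\sup_{i\in\mathbb Z}K_{2^i}*g>C\Big\}\le C\int g.\tag{19}$$
We use the $L_2$ method of Christ (1988) and Christ and Rubio de Francia (1988). Keep the cubes $Q$ and the set $\Omega$. Let $b_Q$ be $g$ minus its average on $Q$, extended by zero, and let $b_l=\sum_{\rho(Q)=2^l}b_Q$. Then $g-\sum b_l\le2^d$ and $\int|b_Q|\le C\lambda(Q)$.

Let $K^{ij}$ be the restriction of $K_{2^i}$ to $2^j\le\|z\|<2^{j+1}$, and let $\mu_{ij}$ be its integral. Then $K^{ij}\le C2^{-jd}$, and $\sum_i\mu_{ij}=1$ for each $j$. Outside $\Omega$,
$$K_{2^i}*\sum_lb_l=\sum_{s\ge0}T_{is},\qquad T_{is}=\sum_jK^{ij}*b_{j-s}.$$
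By the inequalities of Minkowski and Chebyshev, (19) will follow from
$$\sum_i\|T_{is}\|_2^2\le C2^{-s/2}\int g.\tag{20}$$

If $Y$ is uniform on the unit sphere, $\|z+tY\|^2$ has the law of $\|z\|^2+t^2+2t\|z\|Y_1$. Suppose that $\kappa=\|z-z'\|/\min(t,\|z\|)\le1/2$. Replacing $z$ by $z'$ then amounts to replacing $Y_1$ by $(1+O(\kappa))Y_1+O(\kappa)$. The density of $Y_1$ is $c(1-v^2)^{(d-3)/2}$ on $(-1,1)$. Removing $C\kappa$-neighborhoods of $\pm1$ and differentiating elsewhere shows that the law changes by $O(\kappa^{1/2})$ in total variation. This bound is trivial for $\kappa>1/2$.

For $k\le j$, the function $\Gamma=K^{ij}*K^{ik}$ is a convolution of radial functions, and so
$$|\Gamma(z)-\Gamma(z')|\le C2^{-jd}\mu_{ik}\Big(\frac{\|z-z'\|}{\min(2^k,\|z\|)}\Big)^{1/2}.$$
Let $\rho(Q)=2^{k-s}$. Then $\Gamma*b_Q(x)=0$ unless $Q$ lies in the ball of radius $C2^j$ about $x$. In that case use $\int b_Q=0$ to subtract $\Gamma(x-y)$, and average over $y\in Q$. This gives
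$$|\Gamma*b_Q(x)|\le C2^{-s/2}\mu_{ik}2^{-jd}\int_Q\Big(\frac{2^j}{\|x-y\|}\Big)^{1/2}dy.$$
Summing first over $i$ and then over the disjoint cubes, we obtain
$$\sum_i\sum_{k\le j}|K^{ij}*K^{ik}*b_{k-s}(x)|\le C2^{-s/2}.$$
On expanding the squares, the left side of (20) is at most $C2^{-s/2}\sum_j\|b_{j-s}\|_1$. This proves (20) and the theorem. ∎

**REMARK.** The reduction to (9) also shows what happens when either assumption on $K$ is removed. Assume (1) and $h_{n+1}/h_n\to1$.

*Let $d\ge1$, let $\Lambda$ be unbounded, and let $\varphi\ge0$ be any finite nondecreasing function. Then (7) holds almost everywhere on $U$ for some even kernel satisfying (6) and some density on $U$ with $\int f\varphi(f)<\infty$.* Thus for general kernels, and for symmetric kernels on the line, no moment condition on $f$ can replace (4).

For a large integer $q$, let
$$E=\{z:|z_1|\in1+q\mathbb Z+[0,1/q]\},\qquad F=3\varepsilon^{-2}1_{\{\langle x_1\rangle\le3/q\}}.$$
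The set $E$ fills at least a fixed fraction of every large dyadic annulus, so $\int_EW=\infty$. Let $G$ be $\varepsilon W1_E$ restricted to a centered ball on which its integral is $\varepsilon$. Given $x$, choose $h=p/q$, with $p$ an integer in $[q,2q)$ and $\langle x_1-h\rangle\le1/q$. Then $\langle x_1-hz_1\rangle\le3/q$ for all $z\in E$ with $z_1>0$. Hence $G_h*F(x)\ge3/(2\varepsilon)$, and (9) holds for large $q$.

*Let $d\ge2$ and let $0<\omega(u)\to\infty$, however slowly. Then (7) holds almost everywhere on $U$ for some radial kernel with $\|x\|^dK(x)=o(\omega(\|x\|))$ and some density on $U$ lying in every $L_p$, $1\le p<d/(d-1)$.* So the logarithmic conditions of the theorem give way to the spherical exponent as soon as $\|x\|^dK(x)$ may grow.

Here we use the usual thin shell example. Replace $W$ by $\min(1,\|z\|^{-d}\omega(\|z\|))$, and take $\varphi(t)=t^{1/(d-1)}/\log t$ for large $t$. Let $G$ spread mass $\varepsilon$ uniformly on $R\le\|z\|\le(1+\delta)R$. Let $F=A\delta^{1-d}$ within distance $\delta$ of $\mathbb Z^d$, and $F=0$ elsewhere. Given $x$, choose a lattice point $y$ with $1\le\|x-y\|\le C$ and put $h=\|x-y\|/R$. Then $G_h*F(x)\ge cA\varepsilon$. Taking $A$ large, then $\delta$ small, and then $R$ large gives (9).
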